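# Critical Percolation and the Exact Rate of Maximin Boundary Estimation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximin estimator of Müller and Song selects the closed curve along which the smallest local edge score is largest. We study it in the plane when every lattice circuit around a given interior disc is a candidate, a case that includes the watershed. The scores sit on a triangular lattice of mesh $b$. They are independent, nearly identically distributed away from the boundary, and essentially no smaller near it. Suppose that the boundary is a rectifiable quasicircle, and that the scores miss it locally with probability at most $b^{\beta+o(1)}$, this order being attained along smooth arcs. For $\beta>1/3$, every maximizer then has Hausdorff error $b^{\min\{1,(3\beta-1)/2\}+o(1)}$ in probability. For $\beta<1/3$, every maximizer is inconsistent. For quasicircles of box dimension $D$, the condition $\beta>D/3$ suffices for consistency. In the rectifiable case, the rank of the maximin value gives a distribution-free error bound, of the right exponent when $\beta>1/3$. We identify $\beta$ for Gaussian regression with a $C^1$ boundary, a constant jump and undersmoothed scores computed from interlaced pixels.

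*AMS subject classifications:* 62G05, 62G20, 62H35, 60K35.

*Key words and phrases:* boundary estimation, Cardy's formula, edge, harmonic measure, maximin, percolation, rate of convergence, watershed.

## 1. Introduction

Most rates for estimating the jump set of a regression surface come from one of two arguments. Either the class of candidate boundaries has controlled entropy, as in Korostelev and Tsybakov (1993), or local estimates of the jump are uniformly accurate; see Henneuse (2024) for a recent result of this kind. Müller and Song (1994) proposed to choose the closed boundary that maximizes the minimum of a local jump estimate. Their class of candidates may be arbitrarily rich. Their proof applies when all scores on the boundary exceed all scores away from it.

If all closed curves are admitted, the maximin problem is solved by flooding, as in the watershed method of image segmentation (Vincent and Soille, 1991; Cousty et al., 2009). Its apparent weakness is that one missed edge element opens a gap between two regions. This concern motivates, for example, the maximin training criterion of Turaga et al. (2009). The uniform argument says nothing once gaps occur. How many gaps can the estimator survive, and how large is its error then?

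We answer both questions in the plane, for independent scores on a triangular lattice. In informal terms, let a rectifiable boundary cross $L$ cells and have $G\ge1$ randomly placed gaps. Then

$$\text{the Hausdorff error is about } G^{3/2}\text{ cells},\qquad\text{and consistency ends at } G\approx L^{2/3}.$$

Both statements hold at the level of exponents and for every maximizer, so no rule for breaking ties can improve them. The sufficiency of $G\le L^{2/3-\varepsilon}$ extends to fractal quasicircles, with $L$ measured through the box dimension. In the regression model of Section 3 with a fixed jump, shrinking the bandwidth by a factor just above $\sqrt3$ takes the estimator from the rate $n^{-1/2+o(1)}$ to inconsistency.

The reason is that gaps push the maximin value down towards the median of the background scores, which is the critical level for percolation. A gap displaces the estimate by $\rho$ cells only if paths of low scores lead from it to about that distance on both sides. Beside a straight boundary, each such path has probability about $\rho^{-1/3}$. Two further steps turn this into a proof. A path may use many gaps, so chains of gaps must be summed. Also, beside a rough boundary the exponent $1/3$ fails pointwise. We replace it by a bound on the sum of the *cubes* of the path probabilities, which comes from harmonic measure (Lemma 5.1).

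Percolation has been used to detect objects by Langovoy and Wittich (2011) and Arias-Castro and Grimmett (2013). The nearest probabilistic work known to us concerns defect lines (Zhang, 1994; Newman and Wu, 1997), fronts in gradient percolation (Nolin, 2008b) and invasion ponds (van den Berg, Járai and Vágvölgyi, 2007). The conformal covariance of boundary connection probabilities goes back to Cardy (1992), and we rely on the theorems of Kesten (1987), Smirnov (2001) and Smirnov and Werner (2001). We know of no earlier exact rate or consistency threshold for the maximin estimator in the presence of gaps.

The results have three limits. They are planar. They require independent scores, which we obtain by interlacing pixels; the overlapping windows of Müller and Song are not covered. For box dimension above one, we do not show that the upper bound is sharp.

Section 2 lists the assumptions. Section 3 defines the estimator and verifies the assumptions in a regression model. The main results are in Section 4. Section 5 contains the percolation estimates and the proofs.

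## 2. Closed Boundaries and Local Scores

Let $\mathbb T$ be the triangular lattice with edges of length one, and let $b=b_n\to0$. Fix a closed rhombus $\Omega$ and a closed disc $B_0$ in its interior. A score $T_x$ is observed at each *site* $x\in\mathcal S=b\mathbb T\cap(\Omega\setminus B_0)$. Paths are self-avoiding sequences of neighbouring sites, and circuits are closed paths. The boundary $\Gamma$ is fixed.

**(B1)** $\Gamma$ is a Jordan curve in the interior of $\Omega$, and $B_0$ lies in its bounded complementary component. It is a *quasicircle*: any $y,y'\in\Gamma$ are joined by a subarc of diameter at most $C|y-y'|$.

This covers smooth curves, polygons, Lipschitz curves and fractals such as the von Koch snowflake. Let $D$ be the upper box dimension of $\Gamma$. If $\Gamma$ is rectifiable, then $D=1$.

Fix $A\ge2$. The *band* consists of the sites within distance $Ab$ of $\Gamma$. The other sites are *background* sites.

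**(B2)** The scores are independent. After a common strictly increasing transformation, they lie in $[0,1]$ and satisfy, for all $p\in[0,1]$,

$$P(T_x\le p)\le p+Cb\quad\text{for all sites},\qquad P(T_x\le p)\ge p-Cb\quad\text{for background sites}.$$

The transformation may be unknown and may depend on $n$. Our procedures use only the order of the scores, so we assume that it has been applied. A site is *white at level $p$* if $T_x\le p$, and *black* otherwise. A path is white if all its sites are.

The next two conditions bound the probability of a gap from above and from below. Let $\beta\ge0$.

**(B3)** For each $\varepsilon>0$ there is $J$ such that the following holds for small $b$. Every path joining background sites on opposite sides of $\Gamma$ contains a subpath of at most $J$ band sites which is white at level $2/3$ with probability at most $b^{\beta-\varepsilon}$.

**(B4)** For each $\varepsilon>0$ there are $J$ and a $C^1$ subarc $\Gamma_0$ of $\Gamma$ such that the following holds for small $b$. Every disc of radius $Jb$ centred on $\Gamma_0$ contains a path which is white at level $1/3$ with probability at least $b^{\beta+\varepsilon}$. Its ends lie on opposite sides of $\Gamma$, at distance at least $(A+2)b$ from $\Gamma$.

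When both conditions hold and $D=1$, the expected number of gaps is about $b^{\beta-1}$. The case of interest is therefore $\beta<1$.

## 3. The Unrestricted Maximin Method

Let $\Xi$ be the class of *all* circuits in $\mathcal S$ that surround the lattice points of $B_0$. Define

$$V=\max_{\Gamma'\in\Xi}\ \min_{x\in\Gamma'}T_x,\qquad \hat\Xi=\Big\{\Gamma'\in\Xi:\min_{x\in\Gamma'}T_x=V\Big\}. \tag{3.1}$$

Any $\hat\Gamma\in\hat\Xi$ is a maximin estimator. The disc $B_0$ excludes small loops. With $d_H$ the Hausdorff distance, the errors of the best and the worst maximizer are

$$e^-=\min_{\hat\Gamma\in\hat\Xi}d_H(\hat\Gamma,\Gamma),\qquad e^+=\max_{\hat\Gamma\in\hat\Xi}d_H(\hat\Gamma,\Gamma).$$

Planar duality on the triangular lattice gives an instance of the bottleneck duality of Edmonds and Fulkerson (1970):

$$V\le p\iff\text{a path that is white at level }p\text{ leads from }B_0\text{ to the edge of }\Omega. \tag{3.2}$$

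Flood the sites in increasing order of score, leaving a site dry whenever flooding it would connect $B_0$ to the edge. The dry sites form the watershed line, which belongs to $\hat\Xi$ by (3.2). It is found in $O(b^{-2}\log(1/b))$ operations.

We now construct scores for the model of Müller and Song. A fixed linear map turns a square pixel grid into a triangular one. It changes distances by bounded factors and preserves smoothness. So let the $n=N^2$ pixels $x_i$ be the points of $N^{-1}\mathbb T$ in a unit rhombus containing $\Omega$ in its interior, and let

$$y_i=h(x_i)+\Delta_nf(x_i)1_{\mathcal C}(x_i)+\varepsilon_i. \tag{3.3}$$

Here $\mathcal C$ is the region enclosed by $\Gamma$. Fix integers $k\ge1$ and $m>2A$, and assume:

**(K1)** $\Gamma$ is a $C^1$ curve satisfying (B1), $h,f\in C^k$, and $|f|=1$ on $\Gamma$. The errors are independent $N(0,\sigma^2)$.

**(K2)** $b=M/N$ for an integer $M\equiv1\pmod m$. Moreover $\Delta_n=O(1)$, $nb^{2k+1}=O(1)$, and

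$$\frac{nb^2\Delta_n^2}{m^2\sigma^2\log(1/b)}\to\tau\in(0,\infty).$$

The site $bz$ uses the pixels $(Mz+mj)/N$ with $j\in\mathbb T$ and $|mj|<AM$. Two sites could share a pixel only if $z-z'\in m\mathbb T$, and then their windows are disjoint. So distinct sites use distinct pixels.

Let $\Pi_j$ be the least squares projection onto polynomials of degree at most $j$ on these pixels. The score is

$$\sigma^{-2}\|(\Pi_{k+1}-\Pi_{k-1})y\|^2. \tag{3.4}$$

Let $P_j$ be the corresponding projection in $L^2$ of the disc $\{|u|<A\}$, and put

$$\phi(d)=\tfrac2{\sqrt3}\,\big\|(P_{k+1}-P_{k-1})1_{\{u_1>d\}}\big\|^2,\qquad \kappa=\tfrac12\inf\sum_{z\in\Lambda}\phi(z\cdot e-s). \tag{3.5}$$

The infimum is over unit vectors $e$, real $s$, and paths $\Lambda$ in $\mathbb T$ from $\{z\cdot e-s\le-A\}$ to $\{z\cdot e-s\ge A\}$. Thus $\kappa$ depends only on $A$ and $k$.

**LEMMA 3.1.** *We have $0<\kappa<\infty$. Under (K1) and (K2), the scores (3.4) satisfy (B2)–(B4) with $\beta=\kappa\tau$.*

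*Proof.* The function $\phi$ is even and continuous, and it vanishes for $|d|\ge A$. The Chebyshev ridge polynomial $U_j(u_1/A)$ is orthogonal on the disc to all polynomials of lower degree (Logan and Shepp, 1975). Its integral over $\{u_1>d\}$ is a nonzero multiple of $(1-d^2/A^2)^{3/2}C^{(2)}_{j-1}(d/A)$. The consecutive ultraspherical polynomials $C^{(2)}_{k-1}$ and $C^{(2)}_k$ have no common zero, so $\phi(d)>0$ for $|d|<A$. Every path in (3.5) has a site with $|z\cdot e-s|\le1$. Hence $0<\kappa<\infty$.

By (K2), $M\to\infty$. The scores are independent noncentral $\chi^2_{2k+3}$ variables, with noncentralities $\lambda_x$. At background sites, Taylor's formula gives $\lambda_x=O(M^2b^{2k})=O(b)$. Transforming by the central distribution function gives (B2).

Let $bd_x$ be the signed distance from $x$ to $\Gamma$. Riemann approximation and (K1) give, uniformly in $x$,

$$\lambda_x=\{\tau\phi(d_x)+o(1)\}\log(1/b).$$

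For fixed $c>0$, we have $\log P(\chi^2_{2k+3}(\lambda)\le c)=-\lambda/2+O(1+\sqrt\lambda)$. Call $\frac12\sum\phi(d_x)$ the *cost* of a path. At either level $1/3$ or $2/3$, a path of bounded length is then white with probability $b^{\tau\cdot\mathrm{cost}+o(1)}$.

For (B3), fix a small $\eta>0$. A crossing path contains a stretch of sites with $|d_x|<A-\eta$, preceded by a site with $d_x\le-(A-\eta)$ and followed by one with $d_x\ge A-\eta$, or conversely. Choose $J$ so that any $J$ sites with $|d_x|<A-\eta$ cost at least $\kappa$. If the stretch has at least $J$ sites, take the first $J$.

Otherwise, on the stretch and its two adjacent sites, $d_{bz}=z\cdot e-s+o(1)$ for some $e,s$. One further step at each end produces a path admissible in (3.5). The stretch therefore costs at least $\kappa-\sup_{|d|\ge A-2\eta}\phi(d)-o(1)$. Taking $\eta$ small proves (B3).

For (B4), take a nearly optimal $(e,s,\Lambda)$ in (3.5). Prolong $\Lambda$ at no cost until its ends satisfy $|z\cdot e-s|\ge A+3$. Perturb $e$ slightly so that $\{z\cdot e:z\in\mathbb T\}$ is dense in $\mathbb R$. For each $\eta>0$, every $y\in\mathbb R^2$ is then within a bounded distance of some $v\in\mathbb T$ with $|(v-y)\cdot e+s|<\eta$.

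The closed $C^1$ curve $\Gamma$ has a point with normal $e$. Let $\Gamma_0$ be a short arc around it. For $by\in\Gamma_0$, the signed distances along $b(\Lambda+v)$ agree within $2\eta$ with the values $z\cdot e-s$, up to a common sign. The cost of this path is thus arbitrarily close to $\kappa$. ∎

## 4. Exact Rates for Maximin Estimators

The first result bounds the error of the worst maximizer.

**THEOREM 4.1.** *Assume (B1)–(B3) with $\beta>D/3$, and put*

$$\gamma_D=\min\Big\{1,\frac{3\beta-D}{2D}\Big\}.$$

*Then $P(e^+\le b^{\gamma_D-\varepsilon})\to1$ for every $\varepsilon>0$.*

The second bounds the error of the best maximizer from below.

**THEOREM 4.2.** *Assume (B1), (B2) and (B4).*

(i) *If $\beta\ge1/3$, then $P(e^-\ge b^{\gamma_1+\varepsilon})\to1$ for every $\varepsilon>0$, where $\gamma_1=\min\{1,(3\beta-1)/2\}$.*

(ii) *If $\beta<1/3$, then $\lim_{\delta\downarrow0}\liminf_{n\to\infty}P(e^-\ge\delta)=1$.*

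The proofs are given at the end of Section 5. Together the theorems determine the exponent.

**COROLLARY 4.1.** *Assume (B1)–(B4) with $D=1$. If $\beta>1/3$, then, uniformly over all maximizers,*

$$\frac{\log d_H(\hat\Gamma,\Gamma)}{\log b}\to\min\Big\{1,\frac{3\beta-1}2\Big\}\quad\text{in probability}. \tag{4.1}$$

*If $\beta<1/3$, no choice of maximizer is consistent. These conclusions hold for the scores (3.4) under (K1) and (K2), with $\beta=\kappa\tau$.*

At $\beta=1/3$, Theorem 4.2 excludes any polynomial rate, but consistency is left undecided.

Consider a fixed jump $\Delta>0$ in (3.3), and let

$$b\sim\nu\,\frac{m\sigma}{\Delta}\Big(\frac{\log n}{2\kappa n}\Big)^{1/2}.$$

Then $\beta=\nu^2$. The error is $n^{-1/2+o(1)}$ for $\nu\ge1$, and $n^{-(3\nu^2-1)/4+o(1)}$ for $1/\sqrt3<\nu<1$. The estimator is inconsistent for $\nu<1/\sqrt3$.

The data also reveal the order of the error. Let $\hat r$ be the proportion of sites with $T_x\le V$, and define

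$$\hat e=b\,(\hat r-\tfrac12)^{-4/3},$$

with $\hat e=\infty$ if $\hat r\le1/2$. This requires no knowledge of the score distribution or of $\beta$.

**THEOREM 4.3.** *Assume (B1) and (B2), with $D=1$. Then $P(e^+\le b^{-\varepsilon}\hat e)\to1$ for every $\varepsilon>0$. If (B3) and (B4) also hold, with $\beta>1/3$, then $\log\hat e/\log b\to\gamma_1$ in probability.*

The first assertion makes no assumption on the gaps. The second shows that the bound has the correct exponent.

## 5. Percolation near a Boundary

Put $R=1/b$ and magnify the picture by $R$, so that the sites lie in $\mathbb T$ and the boundary is $R\Gamma$. The errors $e^\pm$ remain in the original units. We write $B(x,r)$ for a disc. Constants $c,C$ do not depend on $R$.

Under $P_p$, the sites of $\mathbb T$ are independently white with probability $p$. We use Harris's inequality, the BK inequality for disjoint occurrence of increasing events (van den Berg and Kesten, 1985), and the following known results.

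**(P1)** *Cardy's formula* (Smirnov, 2001; Bollobás and Riordan, 2006). Let $Q$ be a Jordan quadrilateral, and let $\lambda$ be the extremal distance between two opposite sides. As $r\to\infty$, the $P_{1/2}$-probability of a white crossing of $rQ$ between these sides tends to $\Phi(\lambda)$. For $\lambda\ge1$, we have $c\le e^{\pi\lambda/3}\Phi(\lambda)\le C$ with absolute constants.

**(P2)** *Near-critical estimates* (Kesten, 1987; Smirnov and Werner, 2001; Nolin, 2008a). There is a correlation length $\ell(a)$, $0<a\le1/4$, which may be taken continuous and decreasing. It satisfies $\ell(a)=a^{-4/3+o(1)}$ as $a\to0$ and $\ell(a)\le C\ell(2a)$, and it has these properties.

- (a) If $|p-1/2|\le a$, the Russo–Seymour–Welsh (RSW) lower bounds for crossing a fixed shape hold uniformly at scales up to $\ell(a)$.
- (b) The limit in (P1) is unchanged if $|p-1/2|\le a$ and $r/\ell(a)\to0$. See also Nolin and Werner (2009) and Garban, Pete and Schramm (2018).
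- (c) A colour of probability at most $1/2-a$ crosses an annulus with inner radius $r$ and a fixed ratio of radii with probability at most $Ce^{-cr/\ell(a)}$.

**(Q)** *Quasicircles* (Ahlfors, 1963; Gehring and Hag, 2012). For each side $G$ of $\Gamma$, there is a quasiconformal homeomorphism of the plane that maps the corresponding side of the unit circle conformally onto $G$. It and its inverse are quasisymmetric, with power-type control. Normalized families of such maps with a common dilatation bound are compact.

Both sides are also John domains. In the magnified picture, this means that each point $z$ in the closure of a side is joined, within that side, to the centre of $RB_0$ or to infinity by a curve whose points $z'$ satisfy

$$\operatorname{dist}(z',R\Gamma)\ge c\min\{R,\ \operatorname{dist}(z,R\Gamma)+|z'-z|\}. \tag{5.1}$$

Fix $J\ge1$. Let $G$ be a side of $R\Gamma$, and let $G'$ be its $(A+1)$-neighbourhood. For a band site $x$, let $\pi_G(x,t)$ be the $P_{1/2+a}$-probability that a white path in $G'$ joins $B(x,J+1)$ to the complement of $B(x,t)$. Set $\pi_G(x,t)=1$ for $t\le J+1$.

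**LEMMA 5.1.** *Let $a$ and $t_*$ depend on $R$, with $t_*/\min\{R,\ell(a)\}\to0$, and let $\varepsilon>0$. For large $R$, all $1\le t\le t_*$ and every disc $B$ of radius $t$,*

$$\sum_{x\in B,\ x\text{ in the band}}\pi_G(x,t)^3\le Ct^\varepsilon .$$

*Proof.* Let $\varphi$ be the map in (Q), multiplied by $R$, and let $K_0$ bound its dilatation. For $y\in R\Gamma$, put $w=\varphi^{-1}(y)$ and

$$s_y(r)=\max_{|z-y|=r}|\varphi^{-1}(z)-w|.$$

Quasisymmetry gives constants $H,\alpha\ge1$ such that, for $r\le r'$,

$$B(w,s_y(r)/H)\subset\varphi^{-1}B(y,r)\subset B(w,s_y(r)), \tag{5.2}$$

$$H^{-1}(r'/r)^{1/\alpha}\le s_y(r')/s_y(r)\le H(r'/r)^{\alpha}. \tag{5.3}$$

It also gives $s_y(r)\asymp s_{y'}(r)$ when $|y-y'|=O(r)$.

*One annulus.* Fix a large $K$, and write $\mathcal A(y,s)=\varphi\{s\le|\zeta-w|\le Ks\}$. We claim that there is $r_0=r_0(K)$ such that, for large $R$,

$$P_{1/2+a}\big(\text{a white path in }G'\text{ crosses }\mathcal A(y,s)\big)\le C_0K^{-1/3} \tag{5.4}$$

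whenever $s_y(r_0)\le s\le s_y(t_*)$. Here $C_0$ is an absolute constant.

Suppose not. Then (5.4) fails along a sequence with $R\to\infty$ on which $r=|\varphi(w+sw)-y|$ satisfies $r\to\infty$, $r/\ell(a)\to0$ and $r/R\to0$. By (5.3), $s\to0$. Along a subsequence, the maps

$$\zeta\mapsto\{\varphi(w+sw\zeta)-y\}/r$$

and their inverses converge locally uniformly. The limit $\psi$ is $K_0$-quasiconformal, and it is conformal on one of the half-planes bounded by the imaginary axis.

Widen that half-plane by the angle $\theta=1/(K_0\log K)$ on each side. Let $\Sigma$ be the part of the resulting sector with $2\le|\zeta|\le K/2$. Since $(A+1)/r\to0$, a crossing in (5.4) eventually contains a crossing of $\bar y+r\psi(\Sigma)$ between the images of the two circular arcs. Here $\bar y$ is a lattice point nearest to $y$.

The metric $|d\zeta|/|\zeta|$, with area weighted by the dilatation of $\psi$, shows that the extremal distance between these images is at least

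$$\frac{\log(K/4)}{\pi+2K_0\theta}\ge\frac{\log K}{\pi}-C.$$

By (P1) and (P2b), the upper limit of the crossing probability is at most $C_1K^{-1/3}$, with $C_1$ absolute. Taking $C_0=2C_1$ gives a contradiction and proves (5.4).

*Many annuli.* Let $y$ be a point of $R\Gamma$ nearest to $x$. Enlarge $r_0$ if necessary. The annuli $\mathcal A(y,(2K)^js_y(r_0))$, $j\ge0$, then surround $B(x,J+1)$, and their crossing events depend on disjoint sets of sites. By (5.2) and (5.3), at least

$$\frac{\log\{s_y(t)/s_y(1)\}}{\log(2K)}-C$$

of them lie in $B(x,t)$. Multiply the bounds (5.4), and take $K$ large in terms of $\varepsilon$. Using (5.3) once more, we obtain

$$\pi_G(x,t)^3\le C\Big(\frac{s_y(1)}{s_y(t)}\Big)^{1-\varepsilon/\alpha}\le Ct^\varepsilon\,\frac{s_y(1)}{s_y(t)}. \tag{5.5}$$

*Summation.* For $x\in B$, all the numbers $s_y(t)$ are comparable to a single number $s_B$. Split these sites into boundedly many classes, within each of which the points $y$ are more than distance $2$ apart. In one class, the discs $B(w,s_y(1)/H)$ are disjoint by (5.2). They are centred on the unit circle and lie in a disc of radius $Cs_B$. Hence $\sum s_y(1)\le Cs_B$. Summing (5.5) proves the lemma. ∎

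For the lower bound we need paths in a wedge $S$ with apex $0$ and opening $\pi-4\theta$. Let $\omega(r,r')$ be the $P_{1/2-a}$-probability that a white path in $S$ joins $B(0,r)$ to the complement of $B(0,r')$. For $r=0$, the path starts at the apex. The following estimate is standard.

**LEMMA 5.2.** *Given $\varepsilon>0$ and a sufficiently small $\theta>0$, there are $c,\eta_0>0$ such that, for $0\le r\le r'\le r''\le\eta_0\ell(a)$ with $r'\ge1$,*

$$\omega(r,r'')\ge c\,\omega(r,r')\,\omega(r',r''),\qquad \omega(r,r')\ge c\Big(\frac{\max\{r,1\}}{r'}\Big)^{1/3+\varepsilon}.$$

*Proof.* Two paths that reach radius $r'$ from the two sides can be joined by three further white crossings. These are a radial crossing between radii $r'/2$ and $2r'$, and side-to-side crossings of the wedge in $[r'/2,r']$ and in $[r',2r']$. RSW and Harris's inequality give the first assertion. Bounded radii only change the constant.

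By (P1) and (P2b), for fixed large $K$,

$$\omega(r,Kr)\ge c_0K^{-\pi/\{3(\pi-4\theta)\}}$$

when $r$ is large and $r/\ell(a)$ is small. Neither $c_0$ nor the joining constant depends on $K$. Iterating with $K$ sufficiently large gives the second assertion. ∎

The next lemma converts a bound on the maximin value into a bound on the error.

**LEMMA 5.3.** *Assume (B1) and (B2). For large $R$ and any $a\in[R^{-0.9},1/8]$,*

$$P\big(V>\tfrac12+a,\ e^+>Cb\,\ell(a/2)\log^2R\big)\le R^{-10}.$$

*Proof.* Put $\delta=\ell(a/2)\log^2R$. We may assume $\delta\le cR$ for a small $c$, since $e^+$ is bounded. At level $1/2+a$, background sites are black with probability at most $1/2-a/2$. By (P2c) and a union bound, with probability at least $1-R^{-10}$ there is no black background path of diameter $\delta/2$ or more.

On this event, suppose $V>1/2+a$. Every maximizer is black and has diameter of order $R$, so it lies within distance $\delta$ of $R\Gamma$.

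Conversely, let $y\in R\Gamma$. By (5.1), there is a curve through $y$ from the centre of $RB_0$ to infinity whose points within distance $\delta+1$ of $R\Gamma$ all lie in $B(y,C\delta)$. Every maximizer crosses this curve, and so comes within distance $C\delta+1$ of $y$. ∎

*Proof of Theorem 4.1.* Fix $\varrho\in(1-\gamma_D,1)$ and a small $\varepsilon>0$, and take $J$ from (B3). Put

$$\rho=R^\varrho,\qquad a=R^{-3(\varrho+\varepsilon)/4}.$$

We show that

$$P(V\le\tfrac12+a)\to0. \tag{5.6}$$

Lemma 5.3 then gives $e^+\le R^{\varrho-1+2\varepsilon}$ with probability tending to one, which proves the theorem.

Colour the sites at level $1/2+a$. Each is white with probability at most $1/2+2a$, and $\ell(2a)=R^{\varrho+\varepsilon+o(1)}$. So Lemma 5.1 applies with parameter $2a$ and $t_*=2\rho$. Let $u(x,t)$ be the sum of $\pi_G(x,t)$ over the two sides.

*Chains of gaps.* Suppose $V\le1/2+a$, and take the white path in (3.2). List its background sites in order. Whenever two consecutive sites on the list are on opposite sides of $R\Gamma$, choose between them a subpath as in (B3), and call it a *link*. The probability that some possible link starting at a given site is white is at most

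$$q=6^JR^{-\beta+\varepsilon}.$$

Removing the links leaves *pieces*, each contained in $G'$ for one of the two sides. Call a piece long if its diameter is at least $4\rho$, and short otherwise. The first and last pieces are long. Hence there is a run of $j\ge1$ successive links, separated by short pieces and flanked by two long pieces. Let $x_1,\dots,x_j$ be the first sites of these links.

A long piece adjoining the link at $x$ exists with probability at most $u_\rho(x)=u(x,\rho)$. A short piece between links at $x$ and $x'$ must leave disjoint discs around both sites. It therefore exists with probability at most

$$\mathcal K(x,x')=u\big(x,\tfrac13|x-x'|\big)\,u\big(x',\tfrac13|x-x'|\big)\,1_{\{|x-x'|\le5\rho\}}.$$

The links and pieces use disjoint sites. Regard $\mathcal K$ as an operator on square-summable functions on the band. The BK inequality and a union bound give

$$P(V\le\tfrac12+a)\le\sum_{j\ge1}q^j\langle u_\rho,\mathcal K^{j-1}u_\rho\rangle\le q\|u_\rho\|^2\sum_{j\ge0}(q\|\mathcal K\|)^j. \tag{5.7}$$

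*The two norms.* The band has $L\le CR^{D+\varepsilon}$ sites. Let $Q$ be a square of side $t\le2\rho$ that contains $L_Q$ of them. Hölder's inequality and Lemma 5.1 give

$$\sum_{x\in Q}u(x,t)^2\le\Big(\sum_{x\in Q}u(x,t)^3\Big)^{2/3}L_Q^{1/3}\le CR^\varepsilon L_Q^{1/3}. \tag{5.8}$$

Since $u$ is nonincreasing in $t$,

$$\mathcal K(x,x')\le\sum_{t=1,2,4,\ldots;\ t\le2\rho}u(x,t)\,u(x',t)\,1_{\{|x-x'|\le6t\}}.$$

For the term with index $t$, partition the plane into squares of side $t$. Each square interacts with boundedly many others. By the Cauchy–Schwarz inequality, this term has norm at most $C\max_Q\sum_{x\in Q}u(x,t)^2$. Hence

$$\|\mathcal K\|\le R^{D/3+3\varepsilon}.$$

At most $C(R/\rho)^{D+\varepsilon}$ squares of a partition with side $\rho$ meet the band. Summing (5.8) over them and applying Hölder's inequality again gives

$$\|u_\rho\|^2\le CR^\varepsilon(R/\rho)^{2(D+\varepsilon)/3}L^{1/3}\le R^{D/3+2D(1-\varrho)/3+3\varepsilon}.$$

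The choice of $\varrho$ ensures that $\beta>D/3+2D(1-\varrho)/3$. For small $\varepsilon$, both $q\|\mathcal K\|$ and $q\|u_\rho\|^2$ therefore tend to zero. Now (5.7) implies (5.6). ∎

*Proof of Theorem 4.2.* The curve $\Gamma$ contains a point at distance at least $b/4$ from every site. So $e^-\ge b/4$, which settles the case $\beta\ge1$. Assume $\beta<1$.

*The level.* Fix a small $\eta>0$, choose $a$ with $\ell(a/2)=\eta R$, and colour the sites at level $p=1/2-a$. Since $a=R^{-3/4+o(1)}$, background sites are white with probability between $1/2-2a$ and $1/2-a/2$. A path as in (3.2) must cross a fixed background annulus around $B_0$. By (P2c),

$$P(V\le p)\le Ce^{-c/\eta}. \tag{5.9}$$

Using additional independent randomization, retain a subset of the white background sites so that each background site is retained with probability exactly $1/2-2a$. Lemma 5.2 applies to retained sites with parameter $2a$, and $\ell(2a)\ge c\eta R$.

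*Gaps and wedges.* Fix $\varepsilon\in(0,1/12)$, and take $J$ and $\Gamma_0$ from (B4). Put $H=J+A+10$, and let $\theta$ be small in terms of $\varepsilon$ and $H$. Choose a subarc $\Gamma_1\subset\Gamma_0$ in a neighbourhood of which $\Gamma$ is a graph of slope at most $\tan\theta$ over a fixed direction. Call this direction horizontal.

For $y\in R\Gamma_1$, let $y^+$ and $y^-$ be sites nearest to the points at distance $H$ above and below $y$. Attach to them vertical wedges of opening $\pi-4\theta$, pointing away from $R\Gamma$. Truncate the wedges at radius $\rho+1$, where $\rho\to\infty$ and $\rho\le c_1\eta R$ for a small constant $c_1$. A wedge point at distance $r$ from its apex satisfies

$$\operatorname{dist}(\,\cdot\,,R\Gamma)\ge A+2+\theta r/2. \tag{5.10}$$

Prolong the path supplied by (B4) at $y$ to neighbours of $y^+$ and $y^-$, using boundedly many background sites at heights strictly between those of $y^-$ and $y^+$. This gives a connected set $\Lambda_y\subset B(y,3H)$ that avoids both wedges at $y$. The event $F_y$ that $\Lambda_y$ is white has probability at least $q=cR^{-\beta-\varepsilon}$.

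Let $E_y$ be the event that retained paths lead from both $y^+$ and $y^-$ to distance $\rho$ within their wedges. Then $P(E_y)=\omega^2$, where $\omega=\omega(0,\rho)\ge c\rho^{-1/3-\varepsilon}$.

Choose points $y$ along $R\Gamma_1$ with a large constant spacing. By (5.10), the sets $\Lambda_y$ are then disjoint from one another and from all the wedges. Thus the events $F_y$ are independent of one another and of the family $(E_y)$.

*Second moment.* Consider a block of $n_0\asymp\rho$ consecutive chosen points, of diameter at most $\rho$, and put

$$Z=\sum_y\frac{1_{F_y}1_{E_y}}{P(F_y)}.$$

Then $EZ=n_0\omega^2$. Let $y,y'$ be distinct points of the block, with $t=|y-y'|$. On each side of the boundary, $E_y\cap E_{y'}$ requires paths from both apexes to distance $t/3$. If $2t<\rho$, it also requires a path in the wedge at $y$ from radius $2t$ to radius $\rho$. These requirements involve disjoint sets of sites.

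Interpret $\omega(2t,\rho)$ as one if $2t\ge\rho$. Lemma 5.2 gives

$$\omega(0,t/3)\,\omega(2t,\rho)\le C\omega,\qquad \omega(0,t/3)\le C\omega(\rho/t)^{1/3+\varepsilon}.$$

Hence

$$P(E_y\cap E_{y'})\le\{\omega(0,t/3)^2\,\omega(2t,\rho)\}^2\le C\omega^4(\rho/t)^{2/3+2\varepsilon}.$$

Because $2/3+2\varepsilon<1$, summation yields $EZ^2\le n_0\omega^2/q+Cn_0^2\omega^4$. Therefore

$$P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge c\min\{1,q\rho\omega^2\}.$$

There are at least $cR/\rho$ blocks at mutual distances exceeding $4\rho$, and they depend on disjoint sets of sites. The probability that no $F_y\cap E_y$ occurs is thus at most

$$\exp\big(-c\min\{R/\rho,\ R^{1-\beta-\varepsilon}\rho^{-2/3-2\varepsilon}\}\big), \tag{5.11}$$

where $c$ does not depend on $\eta$.

*Consequence for the estimator.* Suppose that $V>p$ and that some $F_y\cap E_y$ occurs. By (5.10), a white path joins two points on opposite sides of $R\Gamma$, both at distance at least $\theta\rho/2$ from it. By (5.1), these points are joined to the centre of $RB_0$ and to infinity, respectively, by curves that stay at distance at least $c\rho$ from $R\Gamma$.

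Every maximizer is black, so it cannot cross the white path. It must therefore cross one of the two curves. Hence $e^-\ge cb\rho$.

For (i), take $\rho=R^\varrho$ with $0<\varrho<3(1-\beta)/2$, and take $\varepsilon$ small. Then (5.11) tends to zero. Let $\eta\downarrow0$ in (5.9), and let $\varrho$ approach $3(1-\beta)/2$.

For (ii), take $\rho=c_1\eta R$ and $\varepsilon<(1/3-\beta)/3$. The second term in the minimum in (5.11) tends to infinity, so

$$\liminf_{n\to\infty}P(e^-\ge c\eta)\ge1-Ce^{-c/\eta}.$$

Letting $\eta\downarrow0$ completes the proof. ∎

*Proof of Theorem 4.3.* There are of order $R^2$ sites, and at most $R^{1+o(1)}$ of them lie in the band. Apply (B2) and Hoeffding's inequality at levels spaced by $b$. With probability tending to one, the empirical distribution function of the scores is uniformly within $b^{0.9}$ of the identity. In particular,

$$|\hat r-V|\le b^{0.9}. \tag{5.12}$$

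If $\hat r-1/2<b^{3/4}$, then $\hat e\ge1$ and the first assertion is immediate. Otherwise, choose a dyadic number $a$ between $(\hat r-1/2)/8$ and $(\hat r-1/2)/4$. By (5.12), $V>1/2+a$. Lemma 5.3 holds simultaneously for the $O(\log R)$ possible values of $a$. Hence, with probability tending to one,

$$e^+\le Cb\,\ell(a/2)\log^2R\le b^{-\varepsilon}\hat e .$$

Under (B3), relations (5.6) and (5.12) give $\hat e\le b^{\gamma_1-\varepsilon}$ with probability tending to one, for every $\varepsilon>0$. Under (B4), the first assertion and Theorem 4.2 give $\hat e\ge b^\varepsilon e^+\ge b^{\gamma_1+2\varepsilon}$ with probability tending to one. ∎
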